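# Lower Bounds on Monotone Circuits for Detecting Cycles in Periodic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Megiddo proved that cycles of zero or nonnegative total weight, in a digraph with vector weights of fixed dimension $d$, can be detected in strongly polynomial time and in $\mathcal{NC}$. For $d=1$, dynamic programming achieves both bounds. We show that for $d=2$ it achieves neither, where a dynamic program is a circuit whose gates are arbitrary nondecreasing real functions of two arguments.

A circuit of this kind that reads the weights as numbers, and detects nonnegative cycles for integer weights of unbounded magnitude, needs $2^{\Omega(n)}$ gates on certain graphs with $n$ vertices and $O(n)$ edges. The same holds for computing the minimum cost-to-time ratio of a cycle. For fixed $d$, if the first $d-1$ coordinates are $\pm1$ and the last is unbounded, $\Omega(n^{(d-1)/2})$ gates are needed.

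For weights of polynomial bit length we prove a bound on depth. There are graphs with $m$ edges and fixed two-dimensional weights for which any such circuit, deciding whether a given subgraph has a zero-cycle, has depth $\Omega(m^{1/8}/\log m)$.

## 1. Introduction

We study the power of dynamic programming for the following problem. Throughout, a *cycle* is a nonempty closed walk, and parallel edges are allowed.

**Problem 1.1** Let $G=(V,E,f)$ be a digraph with $n$ vertices, $m$ edges and weights $f:E\to\mathbb Q^d$. Decide whether $G$ has a *nonnegative cycle*, that is, a cycle whose total weight is nonnegative in every coordinate.

The problem goes back to Karp, Miller and Winograd [16], for whom it expressed whether a system of uniform recurrences can be evaluated. It reduces to detecting a *zero-cycle*, a cycle of total weight zero. For integral weights, zero-cycles correspond to the cycles of the infinite periodic graph generated by $G$ [12].

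Kosaraju and Sullivan [17] detected zero-cycles by linear programming, and conjectured that combinatorial algorithms exist for $d=2,3$. Cohen and Megiddo [4] gave strongly polynomial and $\mathcal{NC}$ algorithms for every fixed $d$. Their algorithms run a shortest path recurrence inside a parametric search, which branches on comparisons and solves linear systems. When $d=1$ the recurrence alone suffices. We ask whether the results of [4] can be strengthened so that a recurrence also suffices when $d\ge2$.

We model a recurrence by a *monotone circuit*. Each table entry is a real number, computed from at most two earlier entries by a nondecreasing function. The functions may include minima, maxima, sums, positive multiples and rounding. They need not be continuous or computable, and they may depend on the graph. We obtain the following bounds.

i. For $d=2$, a monotone circuit that solves Problem 1.1 for all weights needs $(m/n)^{\Omega(n)}$ gates on a family of graphs with $m\ge3n$ (Theorem 6.2). The same bound holds for computing the minimum cost-to-time ratio of a cycle (Theorem 6.1).

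ii. If the first $d-1$ coordinates are fixed to values $\pm1$, a monotone circuit that is correct for all values of the last coordinate may need $(n/16)^{(d-1)/2}$ gates (Theorem 6.4). In the bounds of [4], by contrast, $d$ affects only constant and polylogarithmic factors.

iii. For $d=2$ and weights of $O(n^3)$ bits, monotone circuits for Problem 1.1 need depth $\Omega(\sqrt n/\log n)$, whatever their size (Theorem 7.1). When the weights are fixed and the input specifies a subgraph, zero-cycle detection needs depth $\Omega(m^{1/8}/\log m)$ (Corollary 7.2).

On the graphs used, the bounds in i and ii are tight up to a constant factor in the exponent. They concern strong polynomiality: they apply to any size bound that holds for integer weights of every bit length. They do not exclude circuits whose size is polynomial in both $n$ and the bit length.

The closest earlier work concerns particular recurrences, restricted gates, or unbounded dimension. Iwano and Steiglitz [12] treated $d=2$ by a recurrence whose entries are convex polygons. Carstensen's examples [2] show that the polygon of path weights can have $n^{\Omega(\log n)}$ vertices. Exponential bounds for $(\min,+)$ circuits begin with Jerrum and Snir [13]; see also [14], and [10, 11] for circuits with scalar multiplication. These bounds depend on the particular gates allowed.

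Arbitrary monotone real gates were treated by Pudlák [21] and by Haken and Cook [8], for Boolean inputs. Exponential monotone bounds are now known for Boolean problems as easy as matching [3] and real linear equations [6]. The latter problem corresponds to unbounded $d$.

We know of no earlier superpolynomial size bound, or polynomial depth bound, in this model for cycle detection in fixed dimension. Our exponential bounds cannot be obtained by restricting each weight to two values, because our instances then have small circuits (Remark 6.3). The proof instead compares the values of a gate on inputs that are arbitrarily close.

Section 2 gives definitions and Section 3 outlines the arguments. Section 4 proves a general lower bound on size. Section 5 contains two geometric lemmas. Section 6 derives i and ii, Section 7 proves iii, and Section 8 discusses what remains open.

## 2. Preliminaries

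**Definition 2.1** A *monotone circuit* is a finite acyclic digraph whose nodes are *inputs* and *gates*. One node is the output. Each gate has at most two predecessors, and its value is a real function of their values, nondecreasing in each. The *size* is the number of gates and the *depth* is the length of a longest path. We write $g(x)$ for the value of node $g$ on input $x$.

We write $f(e)=(c_e,x_e)$, and call $c_e\in\mathbb Z^{d-1}$ the *offset* and $x_e\in\mathbb Q$ the *cost* of $e$. The graph and the offsets are fixed, and the costs are the inputs. A lower bound in this setting also applies when the offsets are inputs.

**Definition 2.2** A *witness* is a vector $\lambda\in\mathbb R^{d-1}$ with positive entries such that every cycle is negative under the scalar weights $\lambda^Tc_e+x_e$. A circuit *separates* if it outputs 1 whenever there is a zero-cycle and 0 whenever there is a witness.

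Up to sign and normalization, these are witnesses in the sense of [4]. A witness excludes nonnegative cycles, so every circuit for Problem 1.1 separates.

**Definition 2.3** A *ring* is a directed simple cycle in which each edge has been replaced by a set of parallel edges, called a *block*. A *flower* consists of one or more rings, called *petals*, that share one vertex and are otherwise disjoint. Every petal has the same number $k$ of blocks. We denote the set of all blocks by $I$.

A *transversal* $j$ consists of one edge from each block. We denote by $c(j)$ the $I\times(d-1)$ matrix whose rows are the offsets of these edges.

**Remark 2.4** For $d=1$, repeated $(\max,+)$ squaring finds the heaviest cycle of at most $n$ edges through each vertex. This solves Problem 1.1 with size $O(n^3\log n+m)$ and depth $O(\log^2n+\log m)$.

A graph with scalar rational weights has a zero-cycle exactly when one of its strong components has both a nonnegative and a nonpositive cycle. Hence, for fixed scalar weights, zero-cycles in a given subgraph can also be detected by monotone circuits of polynomial size and polylogarithmic depth.

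## 3. An overview

This section is informal. Choose a vector $\lambda$ and a number $\pi_i$ for each block $i$. Give each edge $e$ of that block the cost $\pi_i-\lambda^Tc_e$. All edges of a block then have the same scalar weight. If the $\pi_i$ sum to zero on each petal, the graph has many zero-cycles. Lowering any one $\pi_i$ in each petal destroys them all.

Compare this input with one that keeps the costs of a transversal $j$ and makes all other costs very low. Suppose that a differentiable gate has the same value on the two inputs for an open set of pairs $(\lambda,\pi)$. Let $\omega$ be its gradient with respect to $\pi$. On the second input, its gradient with respect to $\lambda$ is $-\omega^Tc(j)$. The first input does not depend on $j$. Hence all transversals served by this gate satisfy one linear equation.

Every transversal needs a gate at which $\omega$ involves a constant fraction of the blocks. For generic offsets, an equation with that many terms holds for only an exponentially small fraction of the transversals. Section 4 carries out this argument using order alone, without differentiability or continuity.

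For the depth bound we perturb the second input in a few blocks. Descending from the output locates a perturbed block. We expand the probability of each outcome in a Fourier series in $\pi$. Averaging over $\lambda$ suppresses a frequency unless it gives an approximate equation for many transversals. The remaining frequencies involve few blocks, so the probability is close to a polynomial of low degree. This contradicts a standard bound on degree.

Several ingredients are borrowed.

- The counting of gates of intermediate width, and the word *fence*, follow [8].
- The descent is that of Karchmer and Wigderson [15], used for real gates by Krajíček [18].
- Planting two symmetric answers is an idea of Raz and Wigderson [22].
- Passing from protocols to polynomials is in the spirit of [23, 24].

Hatami, Hosseini and Lovett [9] showed earlier that halfspace tests in constant dimension can be hard for communication protocols.

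## 4. A lower bound on size

Fix a flower with $k\ge5$ blocks per petal, and fix its offsets.

**Definition 4.1** A *point* is a pair $p=(\lambda,\pi)\in\mathbb R^{d-1}\times\mathbb R^I$.

i. The point is *balanced* if the $\pi_i$ sum to zero on every petal. It is *deficient* if they have a negative sum on every petal.

ii. A *cell* is an open cube centered at a rational balanced point.

iii. The cost vector $Y(p)$ is given by $Y(p)_e=\pi_i-\lambda^Tc_e$ for $e$ in block $i$. Its restriction to a transversal $j$ is
$$b_j(p)=\pi-c(j)\lambda ,$$
which is linear in $p$.

iv. Fix a cell $K_0$ throughout which $\lambda>0$, and an integer $M$ with $Y(p)_e\ge-M$ for all $e$ and all $p\in K_0$. The cost vector $X_j(p)$ equals $Y(p)$ on the edges of $j$ and equals $-M$ elsewhere.

Circuits are evaluated only at rational points. For a nonempty set $J$ of transversals, let
$$\delta(J)=\max_{\omega,t}\ \Pr_{j\in J}\,[\,\omega^Tc(j)=t\,].$$
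Here $j$ is uniform in $J$, $t$ is any row vector, and $\omega\in\mathbb R^I$ has at least $k/4$ and fewer than $k/2$ nonzero entries.

**Theorem 4.2** *Suppose that the output $o$ of a monotone circuit satisfies*
$$o(X_j(p))>o(Y(p'))\tag{1}$$
*whenever $j\in J$, and $p,p'\in K_0$ are rational points with the same $\lambda$, with $p$ balanced and $p'$ deficient. Then the circuit has at least $1/\delta(J)$ gates.*

The rest of this section proves the theorem.

### 4.1. Fences

**Definition 4.3** Let $g$ be a node, $j\in J$, and $K\subseteq K_0$ a cell. A set $S\subseteq I$ is a *fence* for $(g,j)$ in $K$ if, for all rational $p,p'\in K$ with $p$ balanced and $p'$ deficient,
$$b_j(p'-p)>0\ \text{ on } S\quad\Longrightarrow\quad g(X_j(p))\le g(Y(p')).$$

**Proposition 4.4** *For every cell $K\subseteq K_0$ and every $j\in J$:*

*i. Each input has a fence of size at most one.*

*ii. A union of fences, one for each predecessor of a gate, is a fence for that gate.*

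*iii. Every fence for the output has size at least $k$.*

*Proof:* Consider the input $x_e$, with $e$ in block $i$. If $e\in j$, then $\{i\}$ is a fence. Otherwise the empty set is a fence, by the choice of $M$. Part ii follows from monotonicity.

For iii, let $|S|<k$ and let $p$ be the center of $K$. Obtain $p'$ by increasing $\pi_i$ by $\sigma$ for each $i\in S$, and decreasing by $k\sigma$ one coordinate outside $S$ in each petal. For small rational $\sigma>0$, the point $p'$ is deficient and lies in $K$. Also $b_j(p'-p)>0$ on $S$. By (1), $S$ is not a fence. ∎

There are finitely many triples $(g,j,S)$. Choose a cell $K\subseteq K_0$ that maximizes the number of triples for which $S$ is a fence for $(g,j)$. A fence in $K$ remains a fence in every smaller cell. By maximality, we have the following property.

> **Stability.** Every cell contained in $K$ has exactly the same fences as $K$.

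From now on, fences are taken in $K$. The *width* $w(g,j)$ is the least size of a fence for $(g,j)$. It is well defined by parts i and ii of Proposition 4.4.

### 4.2. The equation of a gate

Fix a gate $g$ and let
$$T=\{j\in J:\ 0<w(g,j)<k/2\}.$$
In this subsection we omit $g$ when speaking of fences.

**Proposition 4.5** *Let $j_0,\dots,j_s\in T$ have fences $S_0,\dots,S_s$. Let $z_0,\dots,z_s\in K$ be balanced and $z_{s+1}\in K$ deficient, with $z_0$ and $z_{s+1}$ rational. If*
$$b_{j_t}(z_{t+1}-z_t)>0\ \text{ on } S_t\qquad(t=0,\dots,s),$$
*then $g(X_{j_0}(z_0))\le g(Y(z_{s+1}))$.*

*Proof:* Let $1\le t\le s$. By stability, the empty set is not a fence for $j_t$ in any cell contained in $K$. So, arbitrarily close to $z_t$, there are a rational balanced point $p_t$ and a rational deficient point $p'_t$ in $K$ with
$$g(Y(p'_t))<g(X_{j_t}(p_t)).$$
Put $p_0=z_0$ and $p'_{s+1}=z_{s+1}$. If the points are chosen close enough, then $b_{j_t}(p'_{t+1}-p_t)>0$ on $S_t$ for every $t$. Therefore
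$$g(X_{j_t}(p_t))\le g(Y(p'_{t+1}))\qquad(t=0,\dots,s).$$
The two families of inequalities form a chain from $g(X_{j_0}(z_0))$ to $g(Y(z_{s+1}))$. ∎

We construct the intermediate points as follows. Suppose $R\subseteq I$ and $|R|<k$. Each petal has a block outside $R$. By adjusting one such block per petal, we get a linear map $v\mapsto[v]_R$ from points to balanced points that leaves $\lambda$ and the coordinates in $R$ unchanged. In particular, $b_j([v]_R)=b_j(v)$ on $R$ for every $j$.

**Proposition 4.6** *If $j,j^*\in T$ and $S^*$ is a fence for $j^*$ with $|S^*|<k/2$, then $S^*$ is a fence for $j$.*

*Proof:* Let $S$ be a fence for $j$ with $|S|<k/2$, and put $R=S\cup S^*$. By stability, it suffices to work in a cell of small radius $\rho$ with the same center as $K$.

Let $p,p'$ be as in Definition 4.3 in that cell, with $b_j(p'-p)>0$ on $S^*$. Let $\mu$ be the $\lambda$-component of $p'-p$. For $0<\sigma<\rho$, put
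$$z=p+[(\mu,\ c(j)\mu+\sigma\mathbf 1)]_R .$$
This point is balanced and lies within $O(\rho)$ of the center. Thus $z\in K$ if $\rho$ is small enough.

On $R$ we have $b_j(z-p)=\sigma\mathbf 1$. The $\lambda$-component of $p'-z$ is zero, so on $S^*$
$$b_{j^*}(p'-z)=b_j(p'-z)=b_j(p'-p)-\sigma\mathbf 1 .$$
This is positive for small $\sigma$. Apply Proposition 4.5 to the points $p,z,p'$ and the transversals $j,j^*$. It gives $g(X_j(p))\le g(Y(p'))$. ∎

We next use Tucker's theorem [25]: for every linear subspace $U\subseteq\mathbb R^S$, there are nonnegative vectors $u\in U$ and $\omega\in U^\perp$ such that all entries of $u+\omega$ are positive.

**Proposition 4.7** *If $T\neq\emptyset$, then all $j\in T$ have the same width $w$. There is a vector $\omega\in\mathbb R^I$, with exactly $w$ nonzero entries, such that $\omega^Tc(j)$ is constant on $T$.*

*Proof:* Let $S$ be a smallest set that is a fence for some member of $T$. By Proposition 4.6, it is a fence for every member. Hence all the widths equal $|S|$.

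Let $U\subseteq\mathbb R^S$ be spanned by the restrictions to $S$ of the vectors $(c(j)-c(j'))\mu$, where $j,j'\in T$ and $\mu\in\mathbb R^{d-1}$. Take $u$ and $\omega$ from Tucker's theorem, and extend $\omega$ by zeros outside $S$. Then $\omega^Tc(j)$ is constant on $T$. Let $C\subseteq S$ be the support of $\omega$. We show that $C$ is a fence for every $j\in T$, which forces $C=S$.

Fix $j\in T$. On $S$, write
$$u=\sum_{t=1}^s(c(j)-c(j_t))\mu_t,\qquad j_t\in T .$$
Again work in a cell of small radius $\rho$ with the same center as $K$. The implied constants below may depend on $u$, the $\mu_t$ and the graph, but not on $\rho$.

Let $p,p'$ be as in Definition 4.3 in that cell, and suppose that $v=b_j(p'-p)$ is positive on $C$. We have $v=O(\rho)$, $u\ge0$, and $u>0$ on $S\setminus C$. So there is a positive $\tau=O(\rho)$ such that $v+\tau u>0$ on $S$. For $0<\sigma<\rho$, define
$$z_0=p,\qquad z_1=p+[(0,\sigma\mathbf 1)]_S,\qquad z_{s+2}=p',$$
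$$z_{t+1}=z_t+[(\tau\mu_t,\ \tau c(j_t)\mu_t+\sigma\mathbf 1)]_S\qquad(t=1,\dots,s).$$
All these points lie within $O(\rho)$ of the center, and hence in $K$ for small $\rho$. All but the last are balanced.

Put $j_0=j_{s+1}=j$. On $S$ we have $b_{j_t}(z_{t+1}-z_t)=\sigma\mathbf 1$ for $0\le t\le s$, and
$$b_j(z_{s+2}-z_{s+1})=v+\tau u-(s+1)\sigma\mathbf 1 .$$
The last vector is positive on $S$ for small $\sigma$. Proposition 4.5, with the fence $S$ at every step, gives $g(X_j(p))\le g(Y(p'))$. Thus $C$ is a fence in the small cell, and by stability in $K$. ∎

### 4.3. Counting the gates

*Proof of Theorem 4.2:* Fix a topological order of the circuit. For $j\in J$, let $g$ be the first node with $w(g,j)\ge k/4$. By Proposition 4.4, this node exists, it is a gate, and $w(g,j)<k/2$. Assign $j$ to $g$.

By Proposition 4.7, the transversals assigned to one gate satisfy a common equation $\omega^Tc(j)=t$, where $\omega$ has at least $k/4$ and fewer than $k/2$ nonzero entries. Hence each gate is assigned at most $\delta(J)|J|$ transversals. ∎

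## 5. Geometric lemmas

We need offsets for which long equations have few solutions. Write $[q]=\{1,\dots,q\}$.

**Proposition 5.1** *For $N\ge1$ and $q\ge3$, there are positive integers $\gamma_{i,a}$ $(i\in[N],\ a\in[q])$ of $O(N^2\log q)$ bits with the following property. If $\omega\in\mathbb R^N$ has $s\ge1$ nonzero entries and $t\in\mathbb R$, then*
$$\Pr_{a\in[q]^N}\Big[\sum_i\omega_i\gamma_{i,a_i}=t\Big]\le(2/q)^s .$$

*Proof:* Let $S\subseteq[N]$ have size $s$. Represent each tuple in $[q]^S$ by its incidence vector in $\{0,1\}^{S\times[q]}$. Let $a^0,\dots,a^s$ be tuples with affinely independent incidence vectors. Consider the $s\times s$ matrix
$$A(\gamma)=\big(\gamma_{i,a^h_i}-\gamma_{i,a^0_i}\big)_{h\in[s],\,i\in S}.$$
Call $\gamma\in\mathbb R^{Nq}$ *bad* if one of these finitely many matrices has a kernel vector with no zero entry.

The bad set has measure zero. Indeed, let $\omega$ be such a kernel vector, scaled so that its first entry is 1. Then $(\omega_i\gamma_{i,a})_{i\in S,\,a\in[q]}$ lies in a fixed subspace of codimension $s$. So the $sq$ coordinates of $\gamma$ indexed by $S$ lie in the image of a smooth map with $(sq-s)+(s-1)<sq$ parameters.

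A matrix has a kernel vector with no zero entry exactly when each column lies in the span of the others. This depends only on which minors vanish. Let $\Phi(\gamma)$ be the product of all minors, of all the matrices above, that are not identically zero. On the set $\{\Phi\ne0\}$, the same minors vanish at every point. This set has full measure, so none of its points is bad.

The degree of $\Phi$ is $q^{O(N^2)}$. Therefore $\Phi$ is nonzero at some $\gamma$ with entries in $\{1,\dots,1+\deg\Phi\}$. Fix this $\gamma$.

Now let $\omega$ have support $S$. Since $\gamma$ is not bad, the incidence vectors of the solutions in $[q]^S$ lie in a flat of dimension at most $s-1$. Projection onto some set of at most $s-1$ coordinates is injective on that flat. Hence there are at most $2^{s-1}$ solutions in $[q]^S$. ∎

The depth bound requires an approximate version, for transversals whose offsets sum to zero. There is a constant $\eta>0$ such that, for all large even $k$, some cubic graph $H$ on $[k]$ has at least $\eta|S|$ edges leaving every vertex set $S$ with $|S|\le k/2$ [1]. We call the edges of $H$ *links* and orient them arbitrarily. Apply Proposition 5.1 with $q=3$ and with the $N=3k/2$ links as indices.

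Define a ring $G_k$ with $k$ blocks. Block $i$ has 27 edges, one for each assignment $a$ of values in $[3]$ to the links at $i$. The offset of this edge is
$$\sum_{l\text{ leaves }i}\gamma_{l,a_l}-\sum_{l\text{ enters }i}\gamma_{l,a_l}.$$
Each $a\in[3]^N$ determines a transversal. Its offset vector $c(a)\in\mathbb Z^k$ satisfies
$$\theta^Tc(a)=\sum_{l=(u,v)}(\theta_u-\theta_v)\gamma_{l,a_l}\qquad(\theta\in\mathbb R^k).\tag{2}$$
In particular, the entries of $c(a)$ sum to zero.

**Proposition 5.2** *There is a number $\Delta$ with $1\le\Delta\le 2^{O(k^3)}$ for which the following holds. Let $1\le w<\eta k/2$, $\varepsilon>0$, $\theta\in\mathbb R^k$ and $a^0\in[3]^N$. Suppose that*
$$\Pr_a\big[\,|\theta^T(c(a)-c(a^0))|\le\varepsilon\,\big]>(2/3)^w.\tag{3}$$
*Then, apart from at most $2w/\eta$ exceptions, the entries of $\theta$ lie within $\Delta\varepsilon$ of one another.*

*Proof:* Let $U\subseteq\mathbb R^N$ be spanned by the vectors $(\gamma_{l,a_l}-\gamma_{l,a^0_l})_l$, for $a$ in the event (3). By Proposition 5.1, every vector of $U^\perp$ has fewer than $w$ nonzero entries. The support of a generic vector of $U^\perp$ contains the supports of all the others. So the unit vector of a link belongs to $U$, with fewer than $w$ exceptional links.

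Express such a unit vector in a basis of $U$ chosen from the spanning vectors. These vectors have integer entries of $O(k^2)$ bits. By Cramer's rule, the coefficients have absolute value at most $2^{O(k^3)}$. Equation (2) now gives $|\theta_u-\theta_v|\le2^{O(k^3)}\varepsilon$ for every nonexceptional link $(u,v)$.

Delete the exceptional links from $H$. By expansion, the components of size at most $k/2$ contain at most $2w/\eta<k$ vertices in total. The remaining vertices form one component. Summing along paths in that component proves the claim. ∎

## 6. Applications of the size bound

We first treat circuits that are correct for all rational costs. Proposition 6.6 extends the results to integers.

### 6.1. Ratio cycles

Given positive times $t_e$, the *ratio* of a cycle is its total cost divided by its total time. The minimum ratio can be computed in strongly polynomial time [19]. With unit times it has monotone circuits of polynomial size: for each $\ell\le n$, divide the least cost of an $\ell$-edge cycle by $\ell$, and take the minimum.

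**Theorem 6.1** *Let $k\ge5$ and $q\ge3$. The ring with $k$ blocks of $q$ edges admits positive integer times of $O(k^2\log q)$ bits such that every monotone circuit computing the minimum ratio, for all rational costs, has at least $(q/2)^{k/4}$ gates. The same holds for the maximum ratio.*

*Proof:* Replacing each gate function $\varphi(u,v)$ by $-\varphi(-u,-v)$ interchanges the two problems. So consider the maximum.

Take the times from Proposition 5.1 with $N=k$, and put $c_e=-t_e$. Let $J$ contain all transversals. Then $\delta(J)\le(2/q)^{k/4}$.

If $p$ is balanced, the cycle $j$ has ratio $\lambda$ under $X_j(p)$. If $p'$ is deficient and has the same $\lambda$, every cycle has ratio less than $\lambda$ under $Y(p')$. Thus (1) holds, and Theorem 4.2 applies. ∎

### 6.2. Two-dimensional weights

**Theorem 6.2** *Let $k\ge5$ and $q\ge3$. The flower with two petals, each having $k$ blocks of $q$ edges, admits scalar integer offsets of $O(k^2\log q)$ bits such that every monotone circuit that separates for all rational costs has at least $(q/2)^{k/4}$ gates. In particular, this bound holds for Problem 1.1 with $d=2$.*

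*Proof:* Apply Proposition 5.1 with $N=2k$. Use the offsets $\gamma_{i,a}$ on the first petal and $-\gamma_{i,a}$ on the second. For the set $J$ of all transversals, $\delta(J)\le(2/q)^{k/4}$.

Let $p$ be rational and balanced. Under $X_j(p)$, the two simple cycles of $j$ have weights $(A,-\lambda A)$ and $(-B,\lambda B)$, where $A$ and $B$ are positive integers. They share a vertex. Traversing the first $B$ times and the second $A$ times gives a zero-cycle.

If $p'\in K_0$ is deficient, its $\lambda$-component is a witness for $Y(p')$. Thus (1) holds, and Theorem 4.2 applies. ∎

Here $n=2k-1$ and $m=2kq$. Taking $q=3$ and subdividing the edges gives the bound $2^{\Omega(n)}$ on simple planar graphs of bounded degree.

**Remark 6.3** Let $\rho_1,\rho_2$ be the maximum ratios on the two petals, with times $|c_e|$. A nonnegative cycle exists exactly when $\max\{\rho_1,\rho_1+\rho_2\}\ge0$. Enumerating the simple cycles therefore gives circuits of size $O(kq^k)$ for both theorems.

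Suppose instead that each cost ranges over a fixed set of $v$ values. The maximum ratio of a ring is the root of the decreasing function
$$h(\lambda)=\sum_i\ \max_{e\text{ in block }i}(x_e-\lambda t_e).$$
All possible breakpoints lie in a fixed list $\lambda_1<\dots<\lambda_s$ of length $O(m^2v^2)$. We may assume that its endpoints enclose all possible roots. The root then equals
$$\lambda_1+\sum_{t<s}(\lambda_{t+1}-\lambda_t)\,\psi\big(h(\lambda_t),h(\lambda_{t+1})\big),$$
where $\psi(\alpha,\beta)=\alpha/(\alpha+\max\{-\beta,0\})$ for $\alpha>0$, and $\psi=0$ otherwise. Since $\psi$ is nondecreasing, both problems then have monotone circuits of size polynomial in $m$ and $v$ on our graphs.

### 6.3. Unit offsets

**Theorem 6.4** *Let $d\ge2$ and let $k\ge6$ be even. Consider the ring with $k$ blocks, each having one edge for every offset in $\{-1,1\}^{d-1}$. Every monotone circuit that separates for all rational costs has at least $(k/16)^{(d-1)/2}$ gates.*

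*Proof:* Let $J$ consist of the transversals whose offsets sum to zero. If $p$ is balanced and $j\in J$, then $j$ is a zero-cycle under $X_j(p)$. Deficient points give witnesses as before, so (1) holds.

For uniform $j\in J$, the columns of $c(j)$ are independent, and each is a uniform sign vector of sum zero. Put $\beta_s=2^{-s}\binom{s}{\lfloor s/2\rfloor}$. Erdős [5] proved that a sum of $s$ nonzero reals with independent uniform signs takes any given value with probability at most $\beta_s$.

Consider an equation with $s$ nonzero coefficients, where $k/4\le s<k/2$. Given the signs on its support, the other $k-s$ independent signs make the total sum zero with probability at most $\beta_{k-s}$. So one column satisfies the equation with probability at most
$$\frac{\beta_s\beta_{k-s}}{\beta_k}\le\sqrt{\frac{2k}{s(k-s)}}\le\frac4{\sqrt k}.$$
Here we used $\beta_s\le s^{-1/2}$ and $\beta_k\ge(2k)^{-1/2}$. Thus $\delta(J)\le(16/k)^{(d-1)/2}$. ∎

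**Remark 6.5** For fixed $d$, $k^{O(d)}$ gates solve Problem 1.1 on this ring. By a recurrence over the blocks, compute the greatest cost of a simple cycle with each possible total offset. Add the negative unit vectors, with cost zero. A nonnegative cycle exists exactly when some nonempty multiset of these vectors has sum zero and nonnegative cost.

By the Steinitz lemma [7], such a multiset can be ordered so that all partial sums have maximum norm at most $(d-1)k$. This leaves a scalar problem on $O(k^{d-1})$ lattice points, which Remark 2.4 solves.

### 6.4. Integer costs

**Proposition 6.6** *Consider one of the problems in Theorems 6.1, 6.2 and 6.4. Suppose that for every $L$, some monotone circuit with at most $s$ gates is correct on integer costs of at most $L$ bits. Then $s$ satisfies the lower bound of that theorem.*

*Proof:* For each $\nu$, choose a circuit that is correct on integers of absolute value at most $\nu\cdot\nu!$. Pass to a subsequence on which the underlying digraph of the circuit is constant. Write $g_\nu$ for the function computed at node $g$.

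There are countably many triples $(g,x,y)$ with $x,y$ rational cost vectors. By diagonalization, we may assume that for every triple the truth value of
$$g_\nu(\nu!\,x)\le g_\nu(\nu!\,y)$$
is eventually constant. Read "$g(x)\le g(y)$" in Section 4 as this eventual truth value.

At each node this relation is total and transitive. At an input it is the usual order of the corresponding cost. If it holds at all predecessors of a gate, it holds at the gate.

Finally, (1) holds. Indeed, $\nu!\,x$ is eventually integral and within range, and positive scaling of the costs preserves zero-cycles, the existence of witnesses, and comparisons of ratios. Section 4 uses no other property of the circuit. ∎

## 7. A lower bound on depth

Add to the ring $G_k$ of Section 5 a loop with the fixed weight $(0,-1)$.

**Theorem 7.1** *For all large even $k$ there is an $L=O(k^3)$ with the following property. Suppose that a monotone circuit receives integer costs $x_e\in[-2^L,2^L)$ for the edges of the ring, together with the $L+1$ binary digits of each $x_e+2^L$. If it separates on these inputs, then its depth is $\Omega(\sqrt k/\log k)$.*

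**Corollary 7.2** *For infinitely many $m$, there is a digraph with $m$ edges and fixed weights in $\mathbb Z^2$, of $O(m)$ bits each, for which the following holds. Every monotone circuit that receives the incidence vector of a subgraph and decides whether it has a zero-cycle has depth $\Omega(m^{1/8}/\log m)$.*

*Proof:* Replace each ring edge $e$ by an edge of weight $(c_e,-2^L)$ followed by $L+1$ stages. Stage $t$, for $0\le t\le L$, has two parallel edges of weights $(0,0)$ and $(0,2^t)$. Include the second of these in the subgraph when digit $t$ of $x_e+2^L$ is 1. Include all other edges always.

Every route through the replacement of $e$ then has offset $c_e$ and cost at most $x_e$, and one route has cost exactly $x_e$. So zero-cycles and witnesses are preserved, and a circuit for the subgraph problem yields a circuit as in Theorem 7.1. The graph has $\Theta(kL)=O(k^4)$ edges. We pad it with isolated edges, if necessary, to $m=\Theta(k^4)$. ∎

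### 7.1. The inputs

With $\eta$ and $\Delta$ as in Section 5, put
$$w=\lfloor\eta\sqrt k/8\rfloor,\qquad \varepsilon=\frac{(2/3)^w}{k^2\Delta},\qquad\Lambda=\varepsilon^{-2},$$
$$Q=100k\big((\Lambda+1)\max_e|c_e|+k+1\big).$$
Let $F_s$ be the set of vectors in $\mathbb R^k$ whose entries sum to $s$ and whose first $k-1$ entries lie in $[0,Q)$. Through these entries, we identify $F_s$ with the torus $(\mathbb R/Q\mathbb Z)^{k-1}$.

We use two kinds of inputs. Choose $L=O(k^3)$ so that all the rounded numbers below have absolute value less than $2^L$.

- For $a\in[3]^N$ and $b\in F_k$, the input $x(a,b)$ gives cost $\lfloor b_i\rfloor$ to the edge of $a$ in block $i$, and cost $-2^L$ to every other ring edge. The cycle of $a$ has offset zero and nonnegative integer cost. Together with the loop, it gives a zero-cycle.

- For $\lambda\in[1,\Lambda+1]$ and $\pi\in F_{-1}$, the input $y(\lambda,\pi)$ gives cost $\lfloor\pi_i-\lambda c_e\rfloor$ to each edge $e$ of block $i$. It has the witness $\lambda$.

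Fix a separating circuit of depth $D$. For any two such inputs $x$ and $y$, its output is larger on $x$ than on $y$. Starting at the output, repeatedly move to the first predecessor whose value is larger on $x$ than on $y$. One exists by monotonicity. We call this the *descent*. It ends at the cost, or at a digit, of an edge $e$ with $x_e\ne y_e$ and $x_e\neq-2^L$.

Let $r\in\mathbb Z^k$ have sum $k+1$. Choose $a,\lambda,\pi$ independently and uniformly. Let $b\in F_k$ be the representative on the torus of
$$\pi-\lambda c(a)+r .\tag{4}$$
Denote by $P_i(r)$ the probability that the descent for $x(a,b)$ and $y(\lambda,\pi)$ ends in block $i$.

By the choice of $Q$, the vector (4) already lies in $F_k$ with probability at least $0.99$. In that case $x$ and $y$ agree on the edge of $a$ in each block with $r_i=0$. Hence
$$\sum_{i:\ r_i\ne0}P_i(r)\ge0.99 .\tag{5}$$

### 7.2. Approximation by polynomials

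Put $B=27k(L+1)$ and $\Gamma=(2B+2)^D$. The norms below are $L^2$ norms for the uniform probability measures on the pairs $(a,b)$ and on the pairs $(\lambda,\pi)$.

**Proposition 7.3** *The indicator that the descent ends in a given block is a finite sum $\sum_\nu\varphi_\nu(a,b)\psi_\nu(\lambda,\pi)$ of products of $\{0,1\}$-valued measurable functions, with $\sum_\nu\|\varphi_\nu\|\,\|\psi_\nu\|\le\Gamma$.*

*Proof:* Call a set of pairs $(x,y)$ an *equality set* if it has the form $\{\alpha(x)=\beta(y)\}$ for some functions $\alpha,\beta$. An intersection of equality sets is an equality set.

There are $2^B$ possible inputs. We may therefore compare the values of a node by comparing their ranks, written with $B$ bits. Classify the pairs by the first position at which the ranks differ, or by their being equal. This partitions each of the events $g(x)>g(y)$ and $g(x)\le g(y)$ into at most $B+1$ equality sets.

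There are at most $2^D$ possible descents, each specified by at most $D$ comparisons. So the event in question is a disjoint union of at most $\Gamma$ equality sets.

The indicator of one equality set is $\sum_v\mathbf 1[\alpha(x)=v]\,\mathbf 1[\beta(y)=v]$. By Cauchy–Schwarz,
$$\sum_v\sqrt{\Pr[\alpha(x)=v]\,\Pr[\beta(y)=v]}\le1 .$$
Adding these representations proves the claim. ∎

Put $s=k/2-1$. Choose distinct blocks $i_0,u_1,v_1,\dots,u_s,v_s$. With $\mathbf e_i$ denoting a unit vector, define
$$r(z)=(k+1)\Big(\mathbf e_{i_0}+\sum_{t=1}^sz_t(\mathbf e_{u_t}-\mathbf e_{v_t})\Big),\qquad z\in\{0,1\}^s .$$

**Proposition 7.4** *There is a real polynomial in $z$, of degree at most $2w/\eta$, that differs from $P_{i_0}(r(z))$ by at most $4(2/3)^{w/2}\,\Gamma$ throughout $\{0,1\}^s$.*

*Proof:* Let $\chi$ be the standard character of $\mathbb R/\mathbb Z$. We use two elementary bounds. First, $|\chi(\xi)-1|\le7|\xi|$. Second, for $\xi\ne0$, the average of $\chi(\lambda\xi)$ over an interval of $\Lambda$ units of $\lambda$ has modulus at most $1/(\Lambda|\xi|)$.

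The characters of the torus are $\chi(\theta^T\,\cdot\,)$, with $\theta\in(Q^{-1}\mathbb Z)^{k-1}\times\{0\}$. Consider one product $\varphi\psi$ from Proposition 7.3, and take Fourier coefficients in $b$ and in $\pi$. By Parseval's identity, its expectation under (4) is
$$\sum_\theta A_\theta\,\chi(\theta^Tr),\qquad A_\theta=\mathbb E_{a,\lambda}\Big[\hat\varphi(a,\theta)\,\overline{\hat\psi(\lambda,\theta)}\,\chi(-\lambda\theta^Tc(a))\Big].$$
Put
$$W_\theta=\big(\mathbb E_a|\hat\varphi(a,\theta)|^2\big)^{1/2}\big(\mathbb E_\lambda|\hat\psi(\lambda,\theta)|^2\big)^{1/2}.$$
Then $|A_\theta|\le W_\theta$ and $\sum_\theta W_\theta\le\|\varphi\|\,\|\psi\|$. In particular, the series converges absolutely. We distinguish two cases.

*Case 1: (3) fails for every $a^0$.* Let
$$\kappa(a,a')=\big|\mathbb E_\lambda\,\chi\big(\lambda\theta^T(c(a)-c(a'))\big)\big| .$$
If $|\theta^T(c(a)-c(a'))|>\varepsilon$, then $\kappa(a,a')\le1/(\Lambda\varepsilon)=\varepsilon$. Hence, for every $a$,
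$$\mathbb E_{a'}\,\kappa(a,a')\le(2/3)^w+\varepsilon\le2(2/3)^w .$$
Apply Cauchy–Schwarz in $\lambda$ and expand the square. Using $2\alpha\beta\le\alpha^2+\beta^2$ and the symmetry of $\kappa$, we get
$$|A_\theta|^2\le\mathbb E_\lambda|\hat\psi(\lambda,\theta)|^2\cdot\mathbb E_{a,a'}\big[\,|\hat\varphi(a,\theta)|\,|\hat\varphi(a',\theta)|\,\kappa(a,a')\big]\le2(2/3)^wW_\theta^2 .$$
We discard this term.

*Case 2: (3) holds for some $a^0$.* The pairs $\{u_t,v_t\}$ are disjoint. So, by Proposition 5.2, $|\theta_{u_t}-\theta_{v_t}|\le\Delta\varepsilon$ for all but at most $2w/\eta$ indices $t$. In $\chi(\theta^Tr(z))$, replace $z_t$ by zero at every index where this inequality holds. The value changes by at most
$$7(k+1)s\,\Delta\varepsilon\le4(2/3)^w .$$
The resulting function depends on at most $2w/\eta$ Boolean variables, so it is a multilinear polynomial of at most that degree.

In both cases the error in the term is at most $4(2/3)^{w/2}W_\theta$. Sum over $\theta$ and over the products in Proposition 7.3, and take the real part. ∎

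### 7.3. The degree

We use the following bound from Nisan and Szegedy [20], where it is attributed to Ehlich and Zeller and to Rivlin and Cheney. Suppose that the values of a real univariate polynomial at $0,1,\dots,s$ lie in an interval of length $\beta$, and that its derivative has absolute value at least $\alpha$ somewhere in $[0,s]$. Then its degree is at least $\sqrt{\alpha s/(\alpha+\beta)}$.

*Proof of Theorem 7.1:* Let $\bar P(z)$ be the average of $P_{i_0}(r(z))$ over all choices of the distinct blocks $i_0,u_t,v_t$. It lies in $[0,1]$ and depends only on $|z|=\sum_tz_t$.

By (5), $\bar P(0)\ge0.99$. If $z_t=1$ is the only nonzero entry of $z$, then interchanging $i_0$ and $u_t$ leaves $r(z)$ unchanged. The descent ends in at most one of these two blocks, so $\bar P(z)\le1/2$.

Suppose that $4(2/3)^{w/2}\Gamma\le0.01$. Average the polynomials of Proposition 7.4 over the choices of blocks, and then over the permutations of the variables. On $\{0,1\}^s$, the result is a univariate polynomial in $|z|$ of degree at most $2w/\eta\le\sqrt k/4$.

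Its values at $0,\dots,s$ lie in $[-0.01,1.01]$, and it decreases by at least $0.47$ between 0 and 1. Its degree is therefore at least $\sqrt{0.47s/1.49}$. For large $k$ this exceeds $\sqrt k/4$, a contradiction.

Hence $(2B+2)^D>(3/2)^{w/2}/400$. Since $B=O(k^4)$ and $w=\Omega(\sqrt k)$, we conclude that $D=\Omega(\sqrt k/\log k)$. ∎

## 8. Discussion

Neither main conclusion of [4] survives a restriction to monotone circuits, already for $d=2$. The hard graphs for the size bounds have only one or two rings, and their scalar cycle problems are trivial. The difficulty lies entirely in the search for $\lambda$.

The model requires each table entry to be a number. Our bounds do not cover algorithms that branch freely on comparisons, or recurrences whose entries are only partially ordered, such as the polygons of [12].

The main remaining question concerns size at bounded precision. We have not determined whether Problem 1.1 with $d=2$ has monotone circuits of size polynomial in the graph size and the bit length. The corresponding question for subgraphs of a fixed weighted graph is also open. By Theorem 7.1 and Corollary 7.2, any such circuits must have depth at least a fixed power of the graph size.
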